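# A Coherent Blackwell Theorem and Universal State Pairs for Quantum Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Warsi, Dasgupta and Hayashi showed that one commuting four-dimensional pair of states dominates all $(\varepsilon,\delta)$-differentially private (DP) pairs in the hypothesis-testing order. We solve the corresponding problem for the stronger order given by quantum channels. We prove that testing dominance by a classical pair becomes channel dominance once the pair is purified on each side of a likelihood-ratio threshold. Adding one coherence to each of the two extremal states therefore gives a *universal* pair, from which every $(\varepsilon,\delta)$-DP pair is obtained exactly by a channel. For $0<\delta<1$, no universal pair is itself $(\varepsilon,\delta)$-DP. We determine the least $\delta'$ for which one is $(\varepsilon',\delta')$-DP, up to absolute constants, for all $\varepsilon'\ge\varepsilon$. At $\varepsilon'=\varepsilon$ it is of order $\sqrt{(1-e^{-\varepsilon})\delta}+\delta\ln(e/\delta)$. At $\varepsilon'=\varepsilon=0$ we find it exactly.

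## I. Introduction

A privacy constraint is easiest to use when a single mechanism generates all the mechanisms that satisfy it. Classically, every $(\varepsilon,\delta)$-DP pair of distributions is a post-processing of one pair on four letters [2]. This paper asks what replaces that statement for quantum outputs.

A pair of states $(\rho,\sigma)$ is $(\varepsilon,\delta)$-DP if every effect $0\le\Lambda\le I$ satisfies
$$\operatorname{Tr}\Lambda\rho\le e^\varepsilon\operatorname{Tr}\Lambda\sigma+\delta,\qquad \operatorname{Tr}\Lambda\sigma\le e^\varepsilon\operatorname{Tr}\Lambda\rho+\delta .$$
Let $\mathfrak D_{(\varepsilon,\delta)}$ be the class of such pairs, in all finite dimensions. Put $p=e^\varepsilon/(1+e^\varepsilon)$ and $q=1-p$. The main theorem of Warsi, Dasgupta and Hayashi [1, Lemma 3, Corollaries 1 and 2] says that
$$\rho_{(\varepsilon,\delta)}=\operatorname{diag}\big(\delta,(1-\delta)p,(1-\delta)q,0\big),\qquad \sigma_{(\varepsilon,\delta)}=\operatorname{diag}\big(0,(1-\delta)q,(1-\delta)p,\delta\big)\tag{1}$$
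dominates this class in the testing order. Hence (1) maximizes the hockey-stick $f$-divergences of [3].

Testing dominance gives a channel for classical pairs [4] and for qubit pairs [5], but not in general [6]. For $\delta=0$, channels from (1) to all private pairs do exist [7], [8]. For $\delta>0$ they are unavailable, so [1] works with a restricted family of divergences. Related work on contraction [9] and composition [10], [11] bounds hockey-stick divergences under particular operations. The only general channel construction we know of that applies here is Uhlmann's theorem, which generates the class from a pure pair. That pair has additive privacy parameter at least $\tanh^2(\varepsilon/2)$, however small $\delta$ is.

Call a pair *universal* if channels map it to every member of $\mathfrak D_{(\varepsilon,\delta)}$. We establish the following.

- *A coherent Blackwell theorem.* If a classical pair dominates a quantum pair in the testing order, then its two-block purification dominates it in the channel order (Theorem 1). With three blocks the statement is false.
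- *A four-dimensional universal pair.* The pair (1) is the dephasing of an explicit universal pair (Corollary 1). This gives bounds for every divergence obeying data processing, on any number of copies. Such bounds fail for (1) itself.
- *Optimal privacy of universal pairs.* We determine the best privacy parameters of a universal pair up to absolute constants, over the whole parameter range (Theorem 2). One explicit pair attains them for all $\varepsilon'$ simultaneously.
- *Sharp constants.* The optimum has a closed form at $\varepsilon=0$ (Theorem 3). For fixed $\varepsilon>0$ and $\delta\to0$, the four-dimensional pair is optimal within a factor $\sqrt{\coth(\varepsilon/2)}$ (Proposition 2).

Table I places these results among earlier ones.

**Table I: Extremal private pairs in earlier work and in this paper**

| Result | Classical | Quantum, $\delta=0$ | Quantum, $\delta>0$ |
|---|---|---|---|
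| Greatest pair in the testing order | [2] | [7] | [1] |
| Pair generating the class by channels | [2] | [7], [8] | Corollary 1 |
| Best privacy of such a pair | no loss | no loss | Theorems 2 and 3 |

Section II collects tools. Section III proves the coherent Blackwell theorem. Section IV determines the privacy of universal pairs, and Section V treats sharp constants. Technical proofs are in the appendices.

## II. Notations, Definitions and Facts

Hilbert spaces are finite-dimensional and logarithms are natural. Throughout, $0\le\varepsilon\le\varepsilon'<\infty$ and $0<\delta<1$. We write
$$\lambda=e^\varepsilon,\qquad \kappa=1-e^{-\varepsilon},\qquad \kappa'=1-e^{-\varepsilon'},\qquad s=1-e^{\varepsilon-\varepsilon'},$$
so that $s\le\kappa'\le\kappa+s$.

**Definition 1.** For $A,B\ge0$ and $\gamma\ge0$, let
$$E_\gamma(A\|B)=\operatorname{Tr}(A-\gamma B)_+=\max_{0\le\Lambda\le I}\operatorname{Tr}\Lambda(A-\gamma B),\qquad F(A,B)=\|\sqrt A\sqrt B\|_1 .$$

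The quantity $E_\gamma$ is convex and nonincreasing in $\gamma$, nondecreasing in $A$, subadditive under sums of pairs, and nonincreasing under channels. A pair of states is $(\varepsilon,\delta)$-DP exactly when $E_\lambda\le\delta$ in both directions [12]. For states,
$$E_\gamma(\sigma\|\rho)=1-\gamma+\gamma E_{1/\gamma}(\rho\|\sigma).\tag{2}$$

**Definition 2.** We write $(R,S)\succeq_{\rm T}(\rho,\sigma)$ if $E_\gamma(R\|S)\ge E_\gamma(\rho\|\sigma)$ for all $\gamma$. By [13, Theorem 2], this is the testing order used in [1]. We write $(R,S)\succeq_{\rm ch}(\rho,\sigma)$ if one channel maps $R$ to $\rho$ and $S$ to $\sigma$.

**Definition 3.** A pair of states $(R,S)$ is *universal* if $(R,S)\succeq_{\rm ch}(\rho,\sigma)$ for all $(\rho,\sigma)\in\mathfrak D_{(\varepsilon,\delta)}$. We set
$$\delta^\star(\varepsilon,\delta;\varepsilon')=\inf\{\delta':\ \text{some universal pair lies in }\mathfrak D_{(\varepsilon',\delta')}\}.$$

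**Definition 4.** For $t\in[0,1]$, let $\psi_t,\phi_t$ be pure qubit states with $F(\psi_t,\phi_t)=1-t$. Put
$$\zeta(t)=\sqrt{t(2-t)},\qquad k(t)=\sqrt{t/(2-t)} .$$
Thus $\zeta(t)$ is their trace distance, and $k(t)\zeta(t)=t$. For a finite measure $\nu$ on $[0,1]$, let
$$K_\nu(x)=\int\min\{t,x\}\,d\nu(t).$$
For a finitely supported probability measure $\nu$, let $\Psi_\nu=\bigoplus_t\nu(t)\psi_t$ and $\Phi_\nu=\bigoplus_t\nu(t)\phi_t$.

**Fact 1** ([14], [15]). The fidelity $F$ is continuous, jointly concave, nondecreasing in each argument, additive on direct sums, and nondecreasing under channels. Moreover,
$$F(XX^\dagger,YY^\dagger)\ge|\operatorname{Tr}X^\dagger Y|,\qquad 2F(A,B)=\inf_{Z>0}\big(\operatorname{Tr}AZ^{-1}+\operatorname{Tr}BZ\big).$$

**Fact 2** ([14], [16]). Suppose $\operatorname{Tr}A=\|u\|^2$, $\operatorname{Tr}B=\|v\|^2$ and $F(A,B)\ge|\langle u,v\rangle|$. Then $(uu^\dagger,vv^\dagger)\succeq_{\rm ch}(A,B)$.

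*Proof.* Take purifications with overlap $F(A,B)$. Tensor them with unit vectors so that the overlap becomes $\langle u,v\rangle$. An isometry maps $u,v$ to these vectors, and a partial trace gives $A,B$. ∎

**Fact 3** (Nuradha, Bhalerao, Hirche, Wilde and Xu [11, Lemma 3.5]). Let $A,B\ge0$ and $\gamma>0$. There are finite decompositions $A=\sum_jA_j$ and $B=\sum_jB_j$ into positive semidefinite operators of rank at most one with
$$E_\gamma(A\|B)=\sum_jE_\gamma(A_j\|B_j).$$
For $\gamma=1$, this says $\|A-B\|_1=\sum_j\|A_j-B_j\|_1$.

*Proof.* We include a short argument. Absorb $\gamma$ into $B$, and let $A-B=P-N$ be the Jordan decomposition. Since $A+N=B+P$, there is a unitary $U$ with $[\sqrt A\ \ \sqrt N]=[\sqrt B\ \ \sqrt P]\,U$. The cosine-sine decomposition of $U$ gives decompositions of $A,N,B,P$ into terms $u_ju_j^\dagger$, $n_jn_j^\dagger$, $v_jv_j^\dagger$, $w_jw_j^\dagger$, with $[u_j\ n_j]$ a rotation of $[v_j\ w_j]$. Hence $u_ju_j^\dagger-v_jv_j^\dagger=w_jw_j^\dagger-n_jn_j^\dagger$, so $\sum_jE_1(A_j\|B_j)\le\operatorname{Tr}P$. Subadditivity gives the reverse inequality. ∎

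**Fact 4.** Let $A,B\ge0$ have rank one and traces $a,b$. Define $\omega\in[0,1]$ by $F(A,B)^2=ab(1-\omega)$. For $\gamma>0$, the number $E=E_\gamma(A\|B)$ satisfies
$$E(E+\gamma b-a)=\gamma ab\,\omega,\qquad\text{and}\qquad \|A-B\|_1^2=(a-b)^2+4ab\,\omega.\tag{3}$$
If $0<\omega<1$, then $y=E/a$ satisfies
$$\omega<y<1,\qquad \frac{\gamma b}{a}=\frac{1-y}{1-\omega/y}.\tag{4}$$
For $\gamma\ge1$, omitting the second term when $\gamma=1$,
$$E_\gamma(\psi_t\|\phi_t)\le\min\Big\{\zeta(t),\ \frac{\zeta(t)^2}{1-1/\gamma}\Big\}.\tag{5}$$

*Proof.* On a two-dimensional space containing both supports, $A-\gamma B$ has trace $a-\gamma b$ and determinant $-\gamma ab\omega$. This gives (3). Rearranging it and using $0\le E\le a$ gives (4). The bound (5) follows from (3) and monotonicity in $\gamma$. ∎

**Fact 5** (cf. [17]). Suppose $(R,S)\succeq_{\rm ch}(\psi_t,\phi_t)$. If $0\le A\le R$ and $0\le B\le S$ have rank one, then their parameter $\omega$ is at least $\zeta(t)^2$.

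*Proof.* The channel maps $A$ and $B$ to multiples of $\psi_t$ and $\phi_t$, and it cannot decrease their fidelity. ∎

**Fact 6.** Let $h$ be continuous, concave and nondecreasing on $[0,1]$, with $h(0)=0$.

1. If $K_\mu\le K_\nu$, then $\int h\,d\mu\le\int h\,d\nu$.
2. Every concave nondecreasing $K$ with $0\le K(x)\le x$ equals $K_\nu$ for a probability measure $\nu$, and $\int h\,d\nu=\int_0^1h'K'\,dx$.

*Proof.* The function $h$ is a uniform limit of nonnegative combinations of the functions $\min\{\cdot,x\}$. For the second part, take $\nu((x,1])$ to be the right derivative of $K$ at $x<1$. ∎

**Fact 7.** Let $(w_j)$ be a probability vector, and let $\rho_j,\sigma_j$ be states with $F(\rho_j,\sigma_j)\ge1-t_j$, where $t_j\in[0,1]$. Let $\nu$ be a finitely supported probability measure with $\sum_jw_j\min\{t_j,x\}\le K_\nu(x)$ on $[0,1]$. Then
$$(\Psi_\nu,\Phi_\nu)\succeq_{\rm ch}\Big(\sum_jw_j\rho_j,\ \sum_jw_j\sigma_j\Big).$$

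*Proof.* Strassen's theorem for the increasing concave order [18] gives a coupling of $T\sim\nu$ and $J\sim w$ with $\mathbb E[t_J\mid T]\le T$. By concavity, $\mathbb E[\rho_J\mid T]$ and $\mathbb E[\sigma_J\mid T]$ have fidelity at least $1-T$. Measure $T$ and apply Fact 2. ∎

## III. From the Testing Order to the Channel Order

### A. A coherent Blackwell theorem

Let $P,Q$ be distributions on a finite set $\mathcal X$. A *threshold partition* is a partition $\mathcal X=\mathcal X_0\sqcup\mathcal X_1$ such that, for some $r\in(0,\infty)$, we have $P\ge rQ$ on $\mathcal X_0$ and $P\le rQ$ on $\mathcal X_1$. The *two-block purification* of $P$ is
$$\widehat P=|P_0\rangle\langle P_0|+|P_1\rangle\langle P_1|,\qquad |P_i\rangle=\sum_{x\in\mathcal X_i}\sqrt{P(x)}\,|x\rangle ,$$
and $\widehat Q$ is defined in the same way. Put $z_i=\langle P_i|Q_i\rangle$.

**Theorem 1.** If $(P,Q)\succeq_{\rm T}(\rho,\sigma)$, then $(\widehat P,\widehat Q)\succeq_{\rm ch}(\rho,\sigma)$ for every threshold partition.

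The proof uses a lemma that handles one block at a time.

**Lemma 1.** Assume the hypothesis of Theorem 1, and let $0\le A\le\rho$ with $\operatorname{Tr}A=P(\mathcal X_0)$. Then there is $0\le D\le\sigma$ with $\operatorname{Tr}D=Q(\mathcal X_0)$ and $F(A,D)\ge z_0$.

*Proof.* This is shown in Appendix A. ∎

Lemma 1 is a relative of the Datta–Renner lemma as sharpened by Regula, Lami and Datta [19, Theorem 5], which uses a single value of $\gamma$. The remaining difficulty is that the operators chosen for the two blocks must add up to $\rho$ and $\sigma$. A fixed point resolves this.

*Proof of Theorem 1.* Consider the nonempty compact convex set
$$\mathcal K=\{(C,D):\ 0\le C\le\rho,\ \operatorname{Tr}C=P(\mathcal X_1),\ \ 0\le D\le\sigma,\ \operatorname{Tr}D=Q(\mathcal X_0)\}$$
and the correspondence
$$\Gamma(C,D)=\{(C',D')\in\mathcal K:\ F(\rho-C,D')\ge z_0,\ \ F(C',\sigma-D)\ge z_1\}.$$
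Lemma 1 supplies $D'$. By (2) we also have $(Q,P)\succeq_{\rm T}(\sigma,\rho)$. So Lemma 1, with the states and the blocks exchanged and with threshold $1/r$, supplies $C'$. Thus $\Gamma$ has nonempty values. By Fact 1, its values are convex and its graph is closed.

Kakutani's theorem gives $(C,D)\in\Gamma(C,D)$. By Fact 2, there are channels realizing
$$\big(|P_0\rangle\langle P_0|,|Q_0\rangle\langle Q_0|\big)\mapsto(\rho-C,D),\qquad \big(|P_1\rangle\langle P_1|,|Q_1\rangle\langle Q_1|\big)\mapsto(C,\sigma-D).$$
Measure the block and apply the corresponding channel. The outputs are $\rho$ and $\sigma$. ∎

### B. The coherent extremal pair

Order the basis in (1) as $|00\rangle,|01\rangle,|10\rangle,|11\rangle$, and define
$$\begin{aligned}\widehat\rho&=|u\rangle\langle u|+(1-\delta)q\,|10\rangle\langle10|,& |u\rangle&=\sqrt\delta\,|00\rangle+\sqrt{(1-\delta)p}\,|01\rangle,\\ \widehat\sigma&=(1-\delta)q\,|01\rangle\langle01|+|v\rangle\langle v|,& |v\rangle&=\sqrt{(1-\delta)p}\,|10\rangle+\sqrt\delta\,|11\rangle.\end{aligned}\tag{6}$$
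The diagonal of this pair is (1).

**Corollary 1.** The pair $(\widehat\rho,\widehat\sigma)$ is universal. Consequently, let $(\rho,\sigma)\in\mathfrak D_{(\varepsilon,\delta)}$, and put $\rho_\theta=\theta\rho+(1-\theta)\sigma$ and $\widehat\rho_\theta=\theta\widehat\rho+(1-\theta)\widehat\sigma$. Every divergence $\mathbb D$ obeying data processing satisfies
$$\mathbb D\big(\rho_{\theta_1}^{\otimes n}\,\big\|\,\rho_{\theta_0}^{\otimes n}\big)\le\mathbb D\big(\widehat\rho_{\theta_1}^{\otimes n}\,\big\|\,\widehat\rho_{\theta_0}^{\otimes n}\big)\qquad(n\ge1,\ \theta_0,\theta_1\in[0,1]).$$

*Proof.* By [1, Corollary 2], the pair (1) dominates $(\rho,\sigma)$ in the testing order. Apply Theorem 1 with $r=1$ and $\mathcal X_0=\{00,01\}$. The resulting channel maps $\widehat\rho_\theta$ to $\rho_\theta$ for all $\theta$. ∎

**Example 1.** The inequality of Corollary 1 is false with (1) in place of (6). Take the sandwiched Rényi divergence $\widetilde D_2(\rho\|\tau)=\ln\operatorname{Tr}\rho\tau^{-1/2}\rho\tau^{-1/2}$ with $\tau=\rho_{1/2}$. By (5), the pure pair with $\zeta(t)^2=\kappa\delta$ is $(\varepsilon,\delta)$-DP, and it gives $\ln(1+\sqrt{\kappa\delta})$. The pair (1) gives $\ln(1+\delta+(1-\delta)\tanh^2(\varepsilon/2))$. For $\delta=\varepsilon^2\to0$, these values are of order $\varepsilon^{3/2}$ and $\varepsilon^2$ respectively.

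The coherences cost some privacy, as the next lemma quantifies.

**Lemma 2.** For $\varepsilon'>0$, the pair (6) is $(\varepsilon',\delta')$-DP with
$$\delta'=\min\{\delta+\sqrt{p\delta},\ \delta/s\}+\delta/\kappa' .$$
In particular, it is $(\varepsilon+\ln2,\,4\delta)$-DP.

*Proof.* This is shown in Appendix B. ∎

Some cost is unavoidable.

**Proposition 1.** No member of $\mathfrak D_{(\varepsilon,\delta)}$ is universal.

*Proof.* Suppose $(R,S)\in\mathfrak D_{(\varepsilon,\delta)}$ is universal. Decompose it by Fact 3 at $\gamma=\lambda$. Since a channel maps it to (1),
$$\delta\le E_{2\lambda}(R\|S)\le\sum_jE_{2\lambda}(R_j\|S_j)\le\sum_jE_\lambda(R_j\|S_j)\le\delta .$$
So each term has the same value at $\lambda$ and at $2\lambda$. By (4), no term with $R_j,S_j\ne0$ has $0<\omega_j<1$. The class contains the pure pair with $\zeta(t)=\delta$, so Fact 5 excludes $\omega_j=0$. Hence $R_jS_j=0$ for all $j$. This gives $E_\lambda(R\|S)=\sum_j\operatorname{Tr}R_j=1>\delta$, a contradiction. ∎

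**Remark 1.** The one-block analogue of Theorem 1 follows from Fact 2 and the attainability of the fidelity by a measurement [20]. Theorem 1 is stronger, since $(\widehat P,\widehat Q)$ is a pinching of the one-block pair. The three-block analogue is false. Applied to $P=(\delta,1-\delta,0)$ and $Q=(0,1-\delta,\delta)$, it would contradict Proposition 1 at $\varepsilon=0$.

## IV. Optimal Privacy of Universal Pairs

Define
$$G=\min\Big\{\sqrt{\kappa\delta},\ \frac{\kappa\delta}{s}\Big\},\qquad L=\ln\frac1{\max\{\delta,\kappa'\}},$$
where $G=\sqrt{\kappa\delta}$ if $s=0$. Since $s\le\kappa'\le\kappa+s$ and $\ln(1+y)\le\min\{y,\sqrt y\}$,
$$L\le\ln\frac1{\max\{\delta,s\}}\le L+\ln\Big(1+\frac{\kappa}{\max\{\delta,s\}}\Big)\le L+\frac G\delta .\tag{7}$$

**Theorem 2.** For all $0\le\varepsilon\le\varepsilon'$ and $0<\delta<1$,
$$\max\Big\{\delta,\ \frac G{12},\ \frac\delta2\big(L-\ln(1+L)-2\big)\Big\}\ \le\ \delta^\star(\varepsilon,\delta;\varepsilon')\ \le\ \frac\delta2L+5G+31\delta .$$
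Thus $\delta^\star=\Theta(\delta+\delta L+G)$ with absolute constants. One universal pair, depending only on $(\varepsilon,\delta)$, meets the upper bound for every $\varepsilon'$.

**Remark 2.** For $\varepsilon'=\varepsilon$, Theorem 2 and (7) give
$$\delta^\star=\Theta\big(\sqrt{\kappa\delta}+\delta\ln(e/\delta)\big).$$
For $\varepsilon'=2\varepsilon$ we have $G\le\delta$. The theorem then identifies the leading constant: as $\varepsilon,\delta\to0$,
$$\delta^\star=\Big(\frac12+o(1)\Big)\,\delta\ln\frac1{\max\{\varepsilon,\delta\}}.$$

Both directions of the proof use the following decomposition. It splits a private pair into a slightly perturbed randomized response and a remainder of small trace distance.

**Lemma 3.** Let $\varepsilon>0$ and $(\rho,\sigma)\in\mathfrak D_{(\varepsilon,\delta)}$, where $\delta=1$ is also allowed. There are operators $X_0,X_1,Y_0,Y_1$ and $A,B\ge0$ with
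$$\rho=pX_0X_0^\dagger+qX_1X_1^\dagger+A,\qquad \sigma=qY_0Y_0^\dagger+pY_1Y_1^\dagger+B,$$
such that

(i) $\|X_0-Y_0\|_2^2+\|X_1-Y_1\|_2^2\le4\kappa\delta$;

(ii) $\|A-B\|_1\le2\delta$;

(iii) $\big|\,\|X_i\|_2^2-\|Y_i\|_2^2\,\big|\le16\delta$ for $i=0,1$.

*Proof.* This is shown in Appendix C. ∎

### A. Upper bound

The next lemma treats the remainder $(A,B)$.

**Lemma 4.** Any $A,B\ge0$ can be written as $A=\sum_j\mu_j\rho_j+A'$ and $B=\sum_j\mu_j\sigma_j+B'$. Here $\mu_j>0$, $A',B'\ge0$, and $\rho_j,\sigma_j$ are pure states of fidelity $1-t_j$, chosen so that for all $x\in[0,1]$,
$$\sum_j\mu_j\min\{t_j,x\}+\frac x2\operatorname{Tr}(A'+B')\le\frac{k(x)}2\,\|A-B\|_1 .\tag{8}$$

*Proof.* This is shown in Appendix D. ∎

**Step 1: The pair.** By Fact 6, there is a probability measure $\nu_0$ with
$$K_{\nu_0}(x)=\min\big\{x,\ 2\kappa\delta+\delta\sqrt{x/2}+19\delta x\big\}.$$
Obtain $\nu$ from $\nu_0$ by rounding $t$ up to a multiple of $\delta^2/2$, capped at $1$. Then $\nu$ has finite support and $K_\nu\ge K_{\nu_0}$. Set
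$$R=\operatorname{diag}(p,q)\otimes\Psi_\nu,\qquad S=\operatorname{diag}(q,p)\otimes\Phi_\nu .\tag{9}$$

**Step 2: Universality.** Let $(\rho,\sigma)\in\mathfrak D_{(\varepsilon,\delta)}$, first with $\varepsilon>0$. We use Lemma 3 to write $\rho=\sum_ja_j\rho_j$ and $\sigma=\sum_jb_j\sigma_j$, with states satisfying $F(\rho_j,\sigma_j)\ge1-t_j$ and with $a_j/b_j\in[1/\lambda,\lambda]$.

For $j=0,1$, let $\mu_j=\min\{\|X_j\|_2^2,\|Y_j\|_2^2\}$, and omit the term if $\mu_j=0$. Let $\rho_j,\sigma_j$ be the normalizations of $X_jX_j^\dagger,Y_jY_j^\dagger$, and let $t_j=1-F(\rho_j,\sigma_j)$. Take $(a_0,b_0)=\mu_0(p,q)$ and $(a_1,b_1)=\mu_1(q,p)$. By Fact 1,
$$2\mu_jt_j\le2\|X_j\|_2\|Y_j\|_2-2|\operatorname{Tr}X_j^\dagger Y_j|\le\|X_j-Y_j\|_2^2 .$$
So (i) gives $\mu_0t_0+\mu_1t_1\le2\kappa\delta$. For $j\ge2$, take the terms of Lemma 4 for $(A,B)$, with $a_j=b_j=\mu_j$.

What remains of $\rho$ and of $\sigma$ is positive semidefinite. By (ii), (iii) and (8) at $x=1$, each remainder has trace at most $18\delta$. The trace of the second minus that of the first is $(p-q)(\mu_0-\mu_1)$. If this number is positive, lower $a_0$ by it, which keeps $a_0/b_0$ in $[1,\lambda]$. If it is negative, lower $b_1$ in the same way. The two remainders now have equal trace, at most $18\delta$. They form a last term, with $t_j=1$.

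Write $(a_j,b_j)=u_j(p,q)+v_j(q,p)$. The ratio condition gives $u_j,v_j\ge0$. Since $\sum a_j=\sum b_j=1$ and $p\ne q$, we have $\sum u_j=\sum v_j=1$. For $j=0,1$ we have $u_j+v_j\le\mu_j$, and for all other terms $u_j=v_j=a_j$. Hence, for $w=u$ and for $w=v$,
$$\sum_jw_j\min\{t_j,x\}\overset{(a)}{\le}\min\{x,\ 2\kappa\delta+\delta k(x)+18\delta x\}\overset{(b)}{\le}K_\nu(x),$$
where (a) uses (8) and (ii), and (b) uses $k(x)\le\sqrt{x/2}+x$.

Now measure the first qubit of (9). Apply the channel of Fact 7 with weights $u$ on outcome $0$, and with weights $v$ on outcome $1$. The outputs are
$$\sum_j(pu_j+qv_j)\rho_j=\rho,\qquad \sum_j(qu_j+pv_j)\sigma_j=\sigma .$$
If $\varepsilon=0$, apply Lemma 4 directly to $(\rho,\sigma)$. The remainders have equal trace, and the same argument works with $u_j=v_j=a_j=b_j$.

**Step 3: Privacy.** Let $\gamma=e^{\varepsilon'}$ and $h(t)=\min\{\sqrt{2t},2t/s\}$, with $h(t)=\sqrt{2t}$ if $s=0$. By (5),
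$$E_\gamma(S\|R)=E_\gamma(R\|S)=\int\big[pE_{\gamma/\lambda}(\psi_t\|\phi_t)+qE_{\gamma\lambda}(\psi_t\|\phi_t)\big]\,d\nu\le\int h\,d\nu\le\delta+\int h\,d\nu_0 .$$
The last step uses subadditivity of $h$ and $h(\delta^2/2)\le\delta$.

Let $K_1(x)=\min\{x,\delta\sqrt{x/2}\}$. Then $K_{\nu_0}(x)\le\min\{x,2\kappa\delta\}+K_1(x)+19\delta x$, so Fact 6 gives
$$\int h\,d\nu_0\le h(2\kappa\delta)+\int_0^1h'K_1'\,dx+19\delta\,h(1).$$
Here $h(2\kappa\delta)\le4G$ and $19h(1)\le27$. Furthermore,
$$\int_0^1h'K_1'\,dx\le h(\delta^2/2)+\int_0^{s^2/2}\frac{2\delta\,dx}{s\sqrt{8x}}+\int_{\max\{\delta,s\}^2/2}^1\frac{\delta\,dx}{4x}\le3\delta+\frac\delta2\ln\frac1{\max\{\delta,s\}},$$
where the middle term is absent if $s=0$. Adding these bounds and using (7) gives $E_\gamma(R\|S)\le\frac\delta2L+5G+31\delta$. This proves the upper bound of Theorem 2. ∎

### B. Lower bound

Let $(R,S)$ be universal and $(\varepsilon',\delta')$-DP, and put $\gamma=e^{\varepsilon'}$. A channel maps it to (1), so $\delta'\ge\delta$.

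**The term $G/12$.** We may assume $v:=\kappa\delta>0$. Put $\eta=\max\{s,\sqrt v\}<1$, so that $G=v/\eta$. Let $\gamma_1=\lambda(1-\eta)$. Then $\gamma_1=(1-r)\gamma$, where $1-r=(1-\eta)(1-s)$ and so $r\le2\eta$.

Decompose $(R,S)$ by Fact 3 at $\gamma$. By (5), the pure pair with $\zeta(t)^2=v$ is in $\mathfrak D_{(\varepsilon,\delta)}$. Fact 5 therefore gives $\omega_j\ge v$ whenever $R_j,S_j\neq0$.

Consider such a term with $\omega=\omega_j<1$. Let $y\le y_1$ be its values of $E_\gamma$ and $E_{\gamma_1}$, divided by $\operatorname{Tr}R_j$. By (4),
$$1-r=\frac{1-y_1}{1-y}\cdot\frac{1-\omega/y}{1-\omega/y_1}.$$
Both factors lie in $(0,1]$, so each is at least $1-r$. Thus $y_1-y\le r$ and $\omega/y-\omega/y_1\le r$. Multiplying these inequalities gives $\omega(y_1/y+y/y_1-2)\le r^2$. Therefore
$$E_{\gamma_1}(R_j\|S_j)\le\Big(2+\frac{4\eta^2}v\Big)E_\gamma(R_j\|S_j)\le\frac{6\eta^2}v\,E_\gamma(R_j\|S_j).$$
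The same bound holds for the other terms, since for them $R_jS_j=0$.

A channel maps $(R,S)$ to $(\operatorname{diag}(p,q),\operatorname{diag}(q,p))$. Hence
$$\frac\eta2\le p-\gamma_1q\le E_{\gamma_1}(R\|S)\le\sum_jE_{\gamma_1}(R_j\|S_j)\le\frac{6\eta^2}v\,\delta' ,$$
which gives $\delta'\ge G/12$.

**The logarithmic term.** A universal pair must produce the pure pair $(\psi_x,\phi_x)$ with probability $\delta/\zeta(x)$, at every scale $x$ with $\zeta(x)\ge\delta$. The next lemma records what this requires.

**Lemma 5.** There is a finite measure $\mu$ on $[0,1]$ such that $\int\zeta\,d\mu\le\delta'$ and
$$\delta k(x)\le2\kappa'\delta'+K_\mu(x)\qquad\text{whenever }\zeta(x)\ge\delta .\tag{10}$$

*Proof.* This is shown in Appendix E. ∎

Since $\zeta''=-\zeta^{-3}$ and $\zeta(0)=\zeta'(1)=0$,
$$\zeta(t)=\int_0^1\min\{t,x\}\,\zeta(x)^{-3}dx,\qquad \int_{y^2}^1\zeta(x)^{-3}dx=\zeta'(y^2)\le\frac1y .$$
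Also $k(x)\zeta(x)^{-3}=1/(x(2-x)^2)\ge1/(4x)$. For $y\in[\delta,1]$, inequality (10) holds on $[y^2,1]$. Integrating it there against $\zeta^{-3}$ gives
$$\frac\delta2\ln\frac1y\le\Big(1+\frac{2\kappa'}y\Big)\delta' .$$
Choose $y=(1+L)e^{-L}\in[\delta,1]$. Then $\kappa'/y\le1/(1+L)$ and $\ln(1/y)=L-\ln(1+L)\le L$. So
$$\delta'\ge\frac\delta2\Big(1-\frac2{1+L}\Big)\ln\frac1y\ge\frac\delta2\big(L-\ln(1+L)-2\big).$$
All three lower bounds of Theorem 2 are now established. ∎

## V. Sharp Constants

### A. Pairs of bounded trace distance

The class $\mathfrak D_{(0,\delta)}$ consists of the pairs at trace distance at most $\delta$. Here the two bounds can be made to coincide.

**Theorem 3.** Let $k_0=\delta/(1+\sqrt{1-\delta^2})$ and $k_1=\max\{k_0,\sqrt2-1\}$. Then
$$\delta^\star(0,\delta;0)=\delta\left[1+\frac12\ln\frac{k_1}{k_0}-\frac{k_1^2-k_0^2}4+\frac{(1-k_1)^2}{1+k_1}\right].$$

*Proof.* Let $K^\star$ be the least concave majorant of $\min\{x,\delta k(x)\}$ on $[0,1]$. It is at most $\min\{x,\delta\}$ and equals $\delta$ at $x=1$, so it is nondecreasing. By Fact 6, $K^\star=K_{\nu^\star}$ for a probability measure $\nu^\star$. We first show that $\delta^\star=\int\zeta\,d\nu^\star$.

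*Upper bound.* Apply Lemma 4 to $(\rho,\sigma)\in\mathfrak D_{(0,\delta)}$. The remainders have equal trace, and we treat them as one more term with $t_j=1$. Then $\sum_j\mu_j\min\{t_j,x\}\le K^\star(x)$. By Fact 7, $(\Psi_\nu,\Phi_\nu)$ is universal for every upward rounding $\nu$ of $\nu^\star$ to a finite grid. Its trace distance is $\int\zeta\,d\nu$, which tends to $\int\zeta\,d\nu^\star$ as the grid is refined.

*Lower bound.* Use Lemma 5 with $\kappa'=0$, and let $\zeta(x_0)=\delta$. Then $K_\mu\ge\delta k$ on $[x_0,1]$. In particular $K_\mu(x_0)\ge x_0$, so concavity gives $K_\mu(x)\ge x$ on $[0,x_0]$. Hence $K_\mu\ge K^\star$, and Fact 6 gives $\delta'\ge\int\zeta\,d\nu^\star$.

*Evaluation.* Substitute $x=1-\cos\theta$. Then $\zeta=\sin\theta$, $k=\tan(\theta/2)$, and
$$\zeta'(x)=\frac{1-k^2}{2k},\qquad k'(x)=\frac1{\sin\theta\,(1+\cos\theta)} .$$
So $k$ is concave for $\theta\le\pi/3$. The chord from $(x,k(x))$ to $(1,1)$ has slope $(1+k^2)/(1+k)$. This slope decreases until $k=\sqrt2-1$, where it equals $k'(x)$, and increases afterwards.

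Note that $k(x_0)=k_0$, and define $x_1$ by $k(x_1)=k_1$. It follows that $K^\star$ equals $x$ on $[0,x_0]$, equals $\delta k(x)$ on $[x_0,x_1]$, and is linear on $[x_1,1]$. Thus
$$\int_0^1\zeta'\,(K^\star)'\,dx=\delta+\delta\int_{k_0}^{k_1}\frac{1-k^2}{2k}\,dk+\delta\,\frac{1+k_1^2}{1+k_1}\big(1-\zeta(x_1)\big).$$
Since $1-\zeta(x_1)=(1-k_1)^2/(1+k_1^2)$, this is the stated value. ∎

### B. Fixed $\varepsilon>0$

**Proposition 2.** For fixed $\varepsilon>0$,
$$\sqrt{p\tanh(\varepsilon/2)}\ \le\ \liminf_{\delta\to0}\frac{\delta^\star(\varepsilon,\delta;\varepsilon)}{\sqrt\delta}\ \le\ \limsup_{\delta\to0}\frac{\delta^\star(\varepsilon,\delta;\varepsilon)}{\sqrt\delta}\ \le\ \sqrt p .$$
The four-dimensional pair (6) achieves the upper bound.

*Proof.* The upper bound follows from Corollary 1 and Lemma 2. The lower bound is proved in Appendix F. ∎

## VI. Conclusion

The commuting pair of [1] is the greatest $(\varepsilon,\delta)$-DP pair in the testing order. In the channel order the class has no greatest element, but the same pair generates the whole class once two coherences are added. This is an instance of a Blackwell theorem valid for every classical pair. We determined the privacy cost of universality up to absolute constants for all parameters, and exactly for trace-distance balls. For fixed $\varepsilon>0$, the exact coefficient of $\sqrt\delta$ within the interval of Proposition 2 remains open.

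## Appendix

### A. Proof of Lemma 1

Let $\beta=Q(\mathcal X_0)$ and
$$m(g)=\min_{0\le\Lambda\le I}\big\{\operatorname{Tr}A(I-\Lambda)+g\operatorname{Tr}\sigma\Lambda\big\}=P(\mathcal X_0)-E_g(A\|\sigma).$$
We claim that
$$m(g)\ge m_0(g):=\sum_{x\in\mathcal X_0}\min\{P(x),gQ(x)\}\qquad(g>0).\tag{11}$$
For $g\ge r$, this follows from
$$E_g(A\|\sigma)\le E_g(\rho\|\sigma)\le E_g(P\|Q)=\sum_{x\in\mathcal X_0}(P(x)-gQ(x))_+ .$$
For $g<r$, concavity of $m$ and $m(0)=0$ give $m(g)\ge(g/r)\,m(r)\ge g\beta=m_0(g)$.

Let $\mathcal D=\{D:0\le D\le\sigma,\ \operatorname{Tr}D\le\beta\}$. The function $\operatorname{Tr}AZ^{-1}+\operatorname{Tr}DZ$ is convex in $Z$ and affine in $D$. So Fact 1 and Sion's minimax theorem give
$$2\max_{D\in\mathcal D}F(A,D)=\inf_{Z>0}\Big\{\operatorname{Tr}AZ^{-1}+\max_{D\in\mathcal D}\operatorname{Tr}DZ\Big\}.$$
The inner semidefinite program has a strictly feasible dual. Hence
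$$\max_{D\in\mathcal D}\operatorname{Tr}DZ=\inf\{\mu\beta+\operatorname{Tr}\sigma(Y-\mu I):\ \mu>0,\ Y\ge\mu I,\ Y\ge Z\}.$$

Fix such $Z,\mu,Y$. Let $\Pi_y$ be the spectral projector of $Y$ onto $(y,\infty)$. Then
$$Z^{-1}\ge Y^{-1}=\int_\mu^\infty(I-\Pi_y)\,\frac{dy}{y^2},\qquad Y-\mu I=\int_\mu^\infty\Pi_y\,dy .$$
It follows that
$$\operatorname{Tr}AZ^{-1}+\mu\beta+\operatorname{Tr}\sigma(Y-\mu I)\overset{(a)}{\ge}\mu\beta+\int_\mu^\infty\frac{m(y^2)}{y^2}\,dy\overset{(b)}{\ge}\int_0^\infty\frac{m_0(y^2)}{y^2}\,dy\overset{(c)}{=}2z_0 .$$
Step (a) uses the definition of $m$ with $\Lambda=\Pi_y$. Step (b) uses (11) and $m_0(y^2)\le y^2\beta$. Step (c) uses $\int_0^\infty\min\{a/y^2,b\}\,dy=2\sqrt{ab}$.

So some $D\in\mathcal D$ has $F(A,D)\ge z_0$. Move $D$ along the segment towards $\sigma$ until its trace equals $\beta$. This does not decrease the fidelity. ∎

### B. Proof of Lemma 2

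By symmetry, it suffices to bound $E_\gamma(\widehat\rho\|\widehat\sigma)$ for $\gamma=e^{\varepsilon'}=\lambda/(1-s)$. On the span of $|00\rangle,|01\rangle$,
$$\widehat\rho-\gamma\widehat\sigma=\begin{pmatrix}\delta&c\\c&-w\end{pmatrix},\qquad c=\sqrt{\delta(1-\delta)p},\qquad w=\frac{(1-\delta)ps}{1-s}.$$
Its only positive eigenvalue $E$ satisfies $(E-\delta)(E+w)=c^2$. Hence $E\le\delta+c$, and for $s>0$ also $E\le\delta+c^2/w=\delta/s$.

On the span of $|10\rangle,|11\rangle$, use (3) with $a=(1-\delta)q$, $b=(1-\delta)p+\delta$ and $b\omega=\delta$. The contribution of this block is at most
$$\frac{\gamma a\delta}{\gamma b-a}\le\frac{\delta}{\lambda-1/\gamma}\le\frac\delta{\kappa'} .$$
Adding the two contributions proves the lemma. ∎

### C. Proof of Lemma 3

Work on the support of $\rho+\sigma$, and let $\ell=\lambda-1$. Put
$$H_0=(\lambda\rho-\sigma)/\ell,\qquad H_1=(\lambda\sigma-\rho)/\ell .$$
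Then $\rho=pH_0+qH_1$ and $\sigma=qH_0+pH_1$. Let $N_i\ge0$ be the negative part of $H_i$. Privacy gives $\operatorname{Tr}N_i\le\delta/\ell$.

Set $N=N_0+N_1$ and $M_i=H_i+N=(H_i)_++N_{1-i}\ge0$. Since $(H_i)_+N_i=0$,
$$M_0N_0=N_1N_0,\qquad M_1N_1=N_0N_1.\tag{12}$$
The operators
$$\rho'=\rho+N=pM_0+qM_1,\qquad \sigma'=\sigma+N=qM_0+pM_1$$
dominate $q(\rho+\sigma)$, so they are invertible. They satisfy $\lambda^{-1}\sigma'\le\rho'\le\lambda\sigma'$.

With $U=\rho'^{-1}$ and $V=\sigma'^{-1}$, define
$$X_i=(I-NU)M_i^{1/2},\qquad Y_i=(I-NV)M_i^{1/2},\qquad A=N-NUN,\qquad B=N-NVN .$$
Here $A$ and $B$ are the parallel sums [21] of $N$ with $\rho$ and with $\sigma$. Whenever $0\le C\le\rho'$ we have $CUC\le C$, and likewise for $\sigma'$ and $V$. In particular $A,B\ge0$. Also
$$pX_0X_0^\dagger+qX_1X_1^\dagger=(I-NU)\rho'(I-UN)=\rho-A,$$
and the identity for $\sigma$ follows in the same way.

The operator $\Theta=V^{1/2}\rho'V^{1/2}$ has spectrum in $[1/\lambda,\lambda]$. For a real function $f(t)$ on this interval, write $[f]=V^{1/2}f(\Theta)V^{1/2}$. Thus $U=[1/t]$ and $V=[1]$. If $|f(t)|\le c\,(1+1/t)$, then $\pm[f]\le c\,(U+V)$, and so
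$$\|N[f]N\|_1\le c\operatorname{Tr}N(U+V)N\le2c\operatorname{Tr}N\le4c\delta/\ell .\tag{13}$$

**Proof of (i).** We have $X_i-Y_i=N(V-U)M_i^{1/2}$ and $M_0+M_1=\rho'+\sigma'$. So the sum in (i) equals $\operatorname{Tr}N[f]N$ with
$$f(t)=(1-1/t)^2(1+t)=\frac{(t-1)^2}t\,(1+1/t).$$
Apply (13) with $c=\ell^2/\lambda$, and note that $\ell/\lambda=\kappa$.

**Proof of (ii).** We have $A-B=N[1-1/t]N$. Apply (13) with $c=\ell/(\lambda+1)\le\ell/2$.

**Proof of (iii).** By symmetry, take $i=0$. Since $\ell M_0=\lambda\rho'-\sigma'$,
$$\|X_0\|_2^2-\|Y_0\|_2^2=2\operatorname{Re}\operatorname{Tr}N(V-U)M_0+\operatorname{Tr}N[f]N,\qquad f(t)=\frac{\lambda-1/t}\ell\,(1-t)(1+1/t).$$
On the interval, $0\le(\lambda-1/t)/\ell\le2$ and $|1-t|\le\ell$. So (13) bounds the last trace by $8\delta$ in absolute value.

For the first trace, the identities $U(pM_0+qM_1)=I=V(qM_0+pM_1)$ give
$$(V-U)M_0=(\lambda-\lambda^{-1})I-(\lambda V-\lambda^{-1}U)M_1 .$$
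Use this in the $N_1$ part of the trace, and use (12) in both parts. The result is
$$\operatorname{Tr}N(V-U)M_0=\operatorname{Tr}(V-U)N_1N_0+(\lambda-\lambda^{-1})\operatorname{Tr}N_1-\operatorname{Tr}(\lambda V-\lambda^{-1}U)N_0N_1 .$$
Its real part is
$$(\ell+\kappa)\operatorname{Tr}N_1-\operatorname{Re}\operatorname{Tr}N_1(\ell V+\kappa U)N_0 .$$
By Cauchy–Schwarz and $N_iVN_i\le N_i$, we have $|\operatorname{Tr}N_1VN_0|\le\delta/\ell$, and likewise for $U$. So the real part is at most $2(\ell+\kappa)\delta/\ell\le4\delta$ in absolute value. The total is at most $16\delta$. ∎

### D. Proof of Lemma 4

By Fact 3 at $\gamma=1$, it suffices to treat $A,B$ of rank at most one. Write $A=a\rho_1$ and $B=b\sigma_1$ with pure states of fidelity $1-t$. Put
$$\mu=\min\{a,b\},\qquad g=|a-b|/2,\qquad A'=(a-\mu)\rho_1,\qquad B'=(b-\mu)\sigma_1,$$
and drop the paired term if $\mu=0$. With $\tau=\min\{t,x\}$, the left side of (8) is $\mu\tau+gx$.

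By (3), $\frac14\|A-B\|_1^2\ge g^2+(\mu^2+2\mu g)\zeta(\tau)^2$. Moreover $k(x)\ge x$, and
$$k(x)^2\zeta(\tau)^2=x\tau\,\frac{2-\tau}{2-x}\ge x\tau\ge\tau^2 .$$
Therefore
$$\tfrac14k(x)^2\|A-B\|_1^2\ge g^2x^2+\mu^2\tau^2+2\mu gx\tau=(\mu\tau+gx)^2 .$$
Taking square roots gives (8). ∎

### E. Proof of Lemma 5

If $\varepsilon'>0$, apply Lemma 3 to $(R,S)$ with parameters $(\varepsilon',\delta')$, and let $p',q'$ be the corresponding weights. This gives the two terms $(p'X_0X_0^\dagger,q'Y_0Y_0^\dagger)$ and $(q'X_1X_1^\dagger,p'Y_1Y_1^\dagger)$, and a remainder $(A,B)$. If $\varepsilon'=0$, omit these two terms and take $(A,B)=(R,S)$. Decompose $(A,B)$ by Fact 3 at $\gamma=1$, into terms indexed by $j\ge2$.

We now have $R=\sum_jR_j$ and $S=\sum_jS_j$. Let $a_j,b_j$ be the traces and $F_j$ the fidelity of the $j$th term. For the nonzero terms with $j\ge2$, put $m_j=(a_j+b_j)/2$ and $\tau_j=1-F_j/m_j$. Let $\mu$ place mass $m_j$ at $\tau_j$. By (3), $m_j\zeta(\tau_j)=\frac12\|R_j-S_j\|_1$. Hence
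$$\int\zeta\,d\mu=\tfrac12\|A-B\|_1\le\delta' .$$

Fix $x$ with $w:=\delta/\zeta(x)\le1$. The pair
$$\big(w\psi_x\oplus(1-w),\ w\phi_x\oplus(1-w)\big)$$
on $\mathbb C^2\oplus\mathbb C$ has trace distance $\delta$, so a channel produces it from $(R,S)$. Follow that channel by the pinching onto the two summands. Since $R_j\le R$ and $S_j\le S$, their images have the form
$$\alpha_j\psi_x\oplus(a_j-\alpha_j),\qquad \beta_j\phi_x\oplus(b_j-\beta_j),\qquad\text{with }\sum_j\alpha_j=\sum_j\beta_j=w .$$
As in the analysis of state separation [22], monotonicity of the fidelity gives
$$F_j\le(1-x)\sqrt{\alpha_j\beta_j}+\sqrt{(a_j-\alpha_j)(b_j-\beta_j)} .$$
By the arithmetic-geometric mean inequality, for every $g>0$,
$$x(\alpha_j+g\beta_j)\le a_j+gb_j-2\sqrt g\,F_j.\tag{14}$$

For $j\ge2$, take $g=1$ in (14). Together with $\alpha_j+\beta_j\le2m_j$, this yields $x(\alpha_j+\beta_j)\le2m_j\min\{\tau_j,x\}$.

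For $j=0$, take $g=p'/q'\ge1$. Fact 1 yields $x(\alpha_0+\beta_0)\le\|X_0-Y_0\|_2^2$. For $j=1$, take $g=q'/p'$ and divide (14) by $g$ to get the analogous bound.

Summing over $j$ and using Lemma 3(i) gives
$$2\delta k(x)=2xw\le4\kappa'\delta'+2K_\mu(x),$$
which is (10). ∎

### F. Proof of the lower bound in Proposition 2

For each $\delta$, take a universal pair $(R,S)\in\mathfrak D_{(\varepsilon,\delta')}$ with $\delta'\le\delta^\star+\delta$. By the upper bound, $\delta'\to0$ as $\delta\to0$.

Let $v=\kappa\delta$. Let $\psi,\phi$ be the pure states with vectors $c_0|0\rangle\pm c_1|1\rangle$, where $c_0\ge c_1\ge0$ and $2c_0c_1=\sqrt v$. By (5), $(\psi,\phi)\in\mathfrak D_{(\varepsilon,\delta)}$. The Stinespring isometry of a channel producing this pure pair maps $(R,S)$ to a pair $(\psi\otimes R',\phi\otimes S')$. The latter is again universal and $(\varepsilon,\delta')$-DP. Its marginal $(R',S')$ is also $(\varepsilon,\delta')$-DP.

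By universality, some effect $\Lambda$ has probability $p$ on $\psi\otimes R'$ and probability $q$ on $\phi\otimes S'$. Let $\Lambda_{ij}$ be its blocks in the qubit basis. Put $T=\Lambda_{00}$ and $W=T-T^2$. From $\Lambda^2\le\Lambda$ we get $\Lambda_{01}\Lambda_{10}\le W$. Cauchy–Schwarz then gives
$$|\operatorname{Tr}TR'-p|\le c_1^2+\sqrt{v\operatorname{Tr}WR'},\qquad |\operatorname{Tr}TS'-q|\le c_1^2+\sqrt{v\operatorname{Tr}WS'},\tag{15}$$
where $c_1^2\le v/2$. In particular $\operatorname{Tr}TR'\to p$ and $\operatorname{Tr}TS'\to q$.

The operators $T\pm W$ are effects. Apply the privacy inequalities for $(R',S')$ to them and to their complements. Since $p=\lambda q$, this gives
$$\operatorname{Tr}W(R'-\lambda S')\to0,\qquad \operatorname{Tr}W(S'-\lambda R')\to0 .$$
As $\lambda>1$, both $\operatorname{Tr}WR'$ and $\operatorname{Tr}WS'$ tend to $0$. So both errors in (15) are $o(\sqrt\delta)$.

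Finally, the effect $|+\rangle\langle+|\otimes T$ gives
$$\delta'\ge\frac{1+\sqrt v}2\operatorname{Tr}TR'-\lambda\,\frac{1-\sqrt v}2\operatorname{Tr}TS'=p\sqrt{\kappa\delta}-o(\sqrt\delta).$$
Since $p\kappa=\tanh(\varepsilon/2)$, the lower bound follows. ∎

## References

[1] N. A. Warsi, A. Dasgupta and M. Hayashi, "Quantum information ordering and differential privacy," arXiv:2511.01467.

[2] P. Kairouz, S. Oh and P. Viswanath, "The composition theorem for differential privacy," *IEEE Trans. Inf. Theory* 63, 2017.

[3] C. Hirche and M. Tomamichel, "Quantum Rényi and $f$-divergences from integral representations," *Commun. Math. Phys.* 405, 2024.

[4] D. Blackwell, "Equivalent comparisons of experiments," *Ann. Math. Statist.* 24, 1953.

[5] P. M. Alberti and A. Uhlmann, "A problem relating to positive linear maps on matrix algebras," *Rep. Math. Phys.* 18, 1980.

[6] K. Matsumoto, "An example of a quantum statistical model which cannot be mapped to a less informative one by any trace preserving positive map," arXiv:1409.5658.

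[7] Y. Yoshida and M. Hayashi, "Classical mechanism is optimal in classical-quantum differentially private mechanisms," *Proc. IEEE ISIT*, 2020.

[8] F. Buscemi, D. Sutter and M. Tomamichel, "An information-theoretic treatment of quantum dichotomies," *Quantum* 3, 2019.

[9] T. Nuradha, I. George and C. Hirche, "Non-linear strong data-processing for quantum hockey-stick divergences," arXiv:2512.16778.

[10] D. Alabi and T. Nuradha, "When does quantum differential privacy compose?" arXiv:2601.00337.

[11] T. Nuradha, S. Bhalerao, C. Hirche, M. M. Wilde and M. Xu, "Super-multiplicativity of the noncommutative minimum and applications to quantum privacy and hypothesis testing," arXiv:2611.30038.

[12] C. Hirche, C. Rouzé and D. Stilck França, "Quantum differential privacy: An information theory perspective," *IEEE Trans. Inf. Theory* 69, 2023.

[13] F. Buscemi and G. Gour, "Quantum relative Lorenz curves," *Phys. Rev. A* 95, 2017.

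[14] A. Uhlmann, "The 'transition probability' in the state space of a ∗-algebra," *Rep. Math. Phys.* 9, 1976.

[15] P. M. Alberti, "A note on the transition probability over C∗-algebras," *Lett. Math. Phys.* 7, 1983.

[16] A. Chefles, R. Jozsa and A. Winter, "On the existence of physical transformations between sets of quantum states," *Int. J. Quantum Inf.* 2, 2004.

[17] M. Kleinmann, H. Kampermann, T. Meyer and D. Bruß, "Physical purification of quantum states," *Phys. Rev. A* 73, 2006.

[18] V. Strassen, "The existence of probability measures with given marginals," *Ann. Math. Statist.* 36, 1965. See also M. Shaked and J. G. Shanthikumar, *Stochastic Orders*, Springer, 2007, Section 4.A.

[19] B. Regula, L. Lami and N. Datta, "Tight relations and equivalences between smooth relative entropies," arXiv:2501.12447.

[20] C. A. Fuchs and C. M. Caves, "Mathematical techniques for quantum communication theory," *Open Syst. Inf. Dyn.* 3, 1995.

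[21] W. N. Anderson and R. J. Duffin, "Series and parallel addition of matrices," *J. Math. Anal. Appl.* 26, 1969.

[22] A. Chefles and S. M. Barnett, "Quantum state separation, unambiguous discrimination and exact cloning," *J. Phys. A* 31, 1998.
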